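\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Maximum principle for vector-valued forward-backward control systems
driven by $G$-Brownian motion with non-monotone cost functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study coupled forward-backward control systems driven by
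a one-dimensional $G$-Brownian motion in which the backward state has several
components and the cost need not be monotone in them. Each component has its
own worst-case volatility, and the usual maximum principle can fail under every
representing probability measure. For a convex control set and $C^1$
coefficients with bounded, uniformly continuous derivatives, we prove a
pointwise maximum principle of a new form: the forward adjoint equation contains
an additional orthogonal martingale, constrained by a complementarity condition.
The proof needs a Lipschitz stability property, which we verify for weakly
coupled systems in which each $Z^i$ enters only its own backward equation. For
such systems the principle is equivalent to first-order stationarity when the
cost is $C^1$ and each component has a unique worst case from every stopping
time on. It is sufficient for optimality under convexity when the forward
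adjoint process is nonnegative.

\section{Introduction}

Peng's $G$-expectation $\E$ (see \cite{P19}) evaluates a random cost under the
least favourable volatility in a given interval. Backward equations driven by
$G$-Brownian motion ($G$-BSDEs) were solved by Hu et al.\ \cite{HJPS1,HJPS2}.
Their solutions contain a non-increasing $G$-martingale $K$, and the worst-case
measures are those under which $K$ vanishes. Liu \cite{Liu} solved systems of
$G$-BSDEs, and Li \cite{Li} solved weakly coupled forward-backward equations
with one backward component.

Consider the control system (the $d\langle B\rangle$ terms are omitted in this
section)
\begin{equation}
\left\{
\begin{array}{rl}
dX_t=&b(t,X_t,Y_t,u_t)dt+\sigma(t,X_t,Y_t,u_t)dB_t,\\
dY^i_t=&f^i(t,X_t,Y_t,Z^i_t,u_t)dt+Z^i_tdB_t+dK^i_t,\quad i=1,\ldots,k,\\
X_0=&x_0\in\R^n,\quad Y_T=\phi(X_T).
\end{array}
\right.\label{e1-1}
\end{equation}
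Suppose first that $k=1$ and that the cost is $Y_0$. When $b$ and $\sigma$ do
not contain $Y$, Hu and Ji \cite{HJ} proved a maximum principle under one
worst-case measure. For the weakly coupled case, Li and Hu \cite{LH} obtained a
variational inequality involving a supremum over measures close to the
worst-case ones, and a pointwise condition for a class of linear systems. Both
proofs use that there is only one process $K$ and that the process $l$ adjoint
to $Y$ is nonnegative, so that $\int l\,dK$ has a sign.

The classical theory of forward-backward control (see \cite{P93,Wu,Yong}) has
no such restriction. There $Y$ is a vector, and it also appears in the running
cost. The corresponding cost functional under volatility uncertainty is
\begin{equation}
J(u)=\E\left[\int_0^T\ell(t,X_t,Y_t,u_t)dt+\psi(X_T)\right]+\Gamma(Y_0).
\label{e1-2}
\end{equation}
Such problems arise when one pays for holding a robust reserve $Y_t$, when a
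recursive utility has to track a target, or when several agents evaluate the
same state. Two difficulties appear. The components of $Y$ and the outer
expectation may have mutually singular worst-case measures, and $l$ may change
sign. Example \ref{ex1} shows that the form of the answer has to change. It is a
convex problem with $k=1$ and cost (\ref{e1-2}) whose optimal control violates
the usual maximum principle under \emph{every} measure in the set $\cP$
representing $\E$.

In this paper we find the principle which replaces it. After adding a component
to $Y$, the cost takes the form $\Gamma(Y_0)$. Write
$d\langle B\rangle_t=\gamma_tdt$ and $H=p\cdot b+\gamma_tq\cdot\sigma-l\cdot f$.
Let the control domain $U$ be convex, and let the coefficients have bounded,
uniformly continuous derivatives and be weakly coupled. Theorem \ref{main} shows
that for an optimal control $u^*$ there is one $P\in\cP$ under which
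\begin{equation}
\left\{
\begin{array}{ll}
dl_t=H_ydt+\gamma_t^{-1}H_zdB_t+dM_t,&E_P[l_0]\in\partial\Gamma(Y_0^*),\\
dp_t=-H_xdt+q_tdB_t+dN_t,&p_T=\phi_x(X_T^*)^{\top}l_T,\\
l^i_t\,dK^{*,i}_t=0\ \text{ for all }i,&
H_v\cdot(v-u_t^*)\geq0\ \text{ for all }v\in U,
\end{array}
\right.\label{e1-3}
\end{equation}
where $M$ and $N$ are martingales orthogonal to $B$. The new features are the
martingale $M$ and the conditions $l^idK^{*,i}=0$. The measure $P$ need not be a
worst case for any component. It may switch at random between the worst cases of
different components, and $M$ moves the weights $l^i$ accordingly. Weak coupling
enters only through a stability property, and the theorem holds for every system
with that property.

Two converses show that (\ref{e1-3}) does not leave too much freedom to $M$. If
the system is weakly coupled, $\Gamma$ is $C^1$ and each component has a unique
worst case from every stopping time on, then every adjoint process gives the
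derivative of $J$ (Theorem \ref{deriv}). If $l\geq0$ and $H$, $l_T\cdot\phi$ and
$\Gamma$ are convex, then (\ref{e1-3}) implies optimality (Theorem \ref{suff}).
Outside these two cases we claim only necessity. The cost (\ref{e1-2}) does not
contain $Z$, and Example \ref{ex2} shows that the principle fails in general if
it does.

Our proof does not differentiate the state. We regard the cost as a Lipschitz
function of additive perturbations of the equations and take a generalized
gradient in the sense of Clarke \cite{Cl}. Two changes of variables map
solutions to solutions of perturbed equations. Translation of $(X,Y,Z)$ yields
the adjoint equations, and rescaling of the increments of $K^i$ yields
$l^idK^{*,i}=0$. Reading adjoint processes as sensitivities is a classical idea
(see \cite{Cl}, and \cite{BS} for a single probability measure). The measure $P$
comes from the domination argument of Pietsch \cite{Pi}; related descriptions of
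dual spaces appear in \cite{BD}. Our complementarity condition is analogous to
the one of Mignot and Puel \cite{MP} for the control of obstacle problems.

Section 2 formulates the problem and proves stability under weak coupling.
Section 3 contains the maximum principle, and Section 4 the formula for the
derivative of the cost. Sufficient conditions and the two examples are given in
Section 5.

\section{Preliminaries and statement of the problem}

We use the notation of \cite{P19,LH}. Let $B$ be the canonical process on
$\Omega_T=C_0[0,T]$, with natural filtration $(\cF_t)$. Let $\E$ and $\E_t$ be
the $G$-expectation and the conditional $G$-expectation for
$G(x)=\frac12(\bar\sigma^2x^+-\underline\sigma^2x^-)$, where
$0<\underline\sigma<\bar\sigma<\infty$. The space $Lip(\Omega_t)$ consists of
the bounded Lipschitz functions of finitely many $B_s$, $s\leq t$, and
$M_G^0$ consists of the step processes whose value on $[t_j,t_{j+1})$ lies in
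$Lip(\Omega_{t_j})$. The spaces $L_G^{\alpha}(\Omega_t)$,
$M_G^{\alpha,\alpha'}$ and $S_G^{\alpha}$ are the usual completions under
\[
\big(\E[|\xi|^{\alpha}]\big)^{1/\alpha},\qquad
\Big(\E\Big[\Big(\int_0^T|\eta_t|^{\alpha}dt\Big)^{\alpha'/\alpha}\Big]\Big)^{1/\alpha'},
\qquad\Big(\E\Big[\sup_{t\leq T}|\eta_t|^{\alpha}\Big]\Big)^{1/\alpha},
\]
and $M_G^{\alpha}=M_G^{\alpha,\alpha}$. We use the same symbols for vectors and
matrices.

Let $\cP$ be the set of laws under which $B$ is a martingale and
$d\langle B\rangle_t=\gamma_tdt$ with
$\underline\sigma^2\leq\gamma_t\leq\bar\sigma^2$. For an $(\cF_t)$-stopping time
$\tau\leq T$, put $\cP(\tau,P)=\{Q\in\cP:Q=P\text{ on }\cF_\tau\}$. Part (i) of
the next theorem is in \cite{DHP,DNS}. Part (ii) follows from \cite{NvH} for
$\xi\in Lip(\Omega_T)$, and by density in general.

\begin{theorem}\label{rep}
(i) The set $\cP$ is convex and weakly compact. For $\xi\in L_G^1(\Omega_T)$,
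the map $P\mapsto E_P[\xi]$ is continuous on $\cP$ and its maximum is $\E[\xi]$.

(ii) For $\xi\in L_G^2(\Omega_T)$, the process $\E_t[\xi]$ has a continuous
version, and $E_P[\E_\tau[\xi]]=\sup_{Q\in\cP(\tau,P)}E_Q[\xi]$.
\end{theorem}

Under a fixed $P\in\cP$ we use the usual augmentation $(\cF_t^P)$ of $(\cF_t)$.
Note that $\cF_0^P$ need not be trivial. The space $M_G^0$ is dense among the
progressive processes in $L^2(dt\otimes P)$.

Fix $\beta>2$. The set $\cU$ of admissible controls is a nonempty convex set of
$\R^m$-valued processes in $M_G^{2,\beta}$. The main case is the set $\cU(U)$ of
all such processes with values in a convex set $U$. Deterministic controls and
controls with delayed information are other examples. To treat the $dt$ and
$d\langle B\rangle$ terms together, put
\[
A_t=(t,\langle B\rangle_t)^{\top},\qquad a_t=(1,\gamma_t)^{\top}.
\]
Write $\Theta=(X,Y,Z)$ and $\theta=(x,y,z)\in\R^n\times\R^k\times\R^k$. We
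consider
\begin{equation}
\left\{
\begin{array}{rl}
dX_t=&[b(t,\Theta_t,u_t)+\pi_t^1]dA_t+[\sigma(t,\Theta_t,u_t)+\pi_t^2]dB_t,\\
dY_t=&[f(t,\Theta_t,u_t)-\pi_t^3]dA_t+Z_tdB_t+dK_t,\\
X_0=&x_0,\quad Y_T=\phi(X_T)+\pi^4,
\end{array}
\right.\label{sys}
\end{equation}
where the random coefficients $b$, $\sigma$, $f$, $\phi$ take values in
$\R^{n\times2}$, $\R^n$, $\R^{k\times2}$, $\R^k$. The control system itself is
the case $\pi=0$. The perturbation $\pi=(\pi^1,\ldots,\pi^4)$ ranges over the
space $\Pi$ given by $\pi^1,\pi^2,\pi^3\in M_G^{2,\beta}$ and
$\pi^4\in L_G^\beta(\Omega_T)$. We equip $\Pi$ with the (incomplete) norm
\[
\|\pi\|=\big(\E[|\pi|_T^2]\big)^{1/2},\qquad
|\pi|_T^2=\int_0^T(|\pi_t^1|^2+|\pi_t^2|^2+|\pi_t^3|^2)dt+|\pi^4|^2.
\]

\begin{definition}
A solution is a quadruple $(X,Y,Z,K)$ satisfying (\ref{sys}) such that
$X,Y\in S_G^2$, $Z\in M_G^2$, $K_T\in L_G^2(\Omega_T)$, and each $K^i$ is a
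non-increasing $G$-martingale, that is, $K^i$ is non-increasing, $K^i_0=0$ and
$K_t^i=\E_t[K_T^i]$.
\end{definition}

Denote by $(\Theta^u,K^u)$ the solution for $\pi=0$. The problem is to minimize
\begin{equation}
J(u)=\Gamma(Y_0^u)\label{cost}
\end{equation}
over $\cU$. The first term of (\ref{e1-2}) is the initial value of an additional
component with $f^{k+1}=(-\ell,0)$ and $\phi^{k+1}=\psi$, so (\ref{cost})
includes (\ref{e1-2}). Our assumptions are the following.

\begin{description}
\item[(H1)] For fixed $(\theta,v)$, we have
$b(\cdot,\theta,v),f(\cdot,\theta,v)\in M_G^{1,\beta}$,
$\sigma(\cdot,\theta,v)\in M_G^{2,\beta}$ and $\phi(x)\in L_G^\beta(\Omega_T)$.

\item[(H2)] The functions $b,\sigma,f,\phi$ are differentiable in
$(\theta,v)\in\R^{n+2k+m}$. Their derivatives are bounded and uniformly
continuous in $(\theta,v)$, uniformly in $(t,\omega)$. The function
$\Gamma:\R^k\to\R$ is locally Lipschitz.

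\item[(H3)] Stability: for each $u\in\cU$ and $\pi\in\Pi$, (\ref{sys}) has a
unique solution $(\Theta^\pi,K^\pi)$. For fixed $u$, the map
$\pi\mapsto Y_0^\pi$ is Lipschitz near $0$, and as $\|\pi\|\to0$,
\[
\E\Big[\int_0^T|\Theta_t^\pi-\Theta_t^u|dt+|X_T^\pi-X_T^u|
+\sup_{t\leq T}|K_t^\pi-K_t^u|\Big]\to0.
\]
\end{description}

Let $L_1$ be a bound for $b_x,\sigma_x,f_y,f_z$, let $L_2$ be a bound for
$b_y,\sigma_y$, and let $L_3$ be a bound for $f_x,\phi_x$. We verify (H3) under
the next condition.

\begin{description}
\item[(H4)] Weak coupling: $b$ and $\sigma$ do not contain $z$, the $i$th row
$f^i$ of $f$ depends on $z$ only through $z^i$, and $L_2L_3\leq\delta$.
\end{description}

Here $\delta>0$ depends only on $T,n,k,\beta,\underline\sigma,\bar\sigma,L_1$.
It is taken small enough for the proofs of Theorems \ref{wp} and \ref{deriv} and
Proposition \ref{sign}. If the forward equation does not contain $Y$, no
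smallness is required. Below, $C$ denotes a constant whose value may vary.

\begin{theorem}\label{wp}
Assumptions (H1), (H2) and (H4) imply (H3).
\end{theorem}

\begin{proof}
We combine the iterations of \cite{Li} and \cite{Liu}. Fix
$\alpha_0\in(2,\beta)$. Given $y\in M_G^{\alpha_0}$, replace $Y$ by $y$ in the
coefficients of (\ref{sys}). Solve the forward equation, and then the $k$ scalar
$G$-BSDEs by \cite[Theorem 4.1]{HJPS1}. This defines a map $y\mapsto Y$. Let
hats denote differences for two inputs $(y,\pi)$ and $(y',\pi')$. The standard
a priori estimates (see \cite[Theorems 2.4 and 2.6]{Li}) give
\begin{align}
\E\Big[\sup_{t\leq T}|\hat X_t|^\alpha\Big]&\leq
C\E\Big[L_2^\alpha\int_0^T|\hat y_t|^\alpha dt+|\hat\pi|_T^\alpha\Big]
&&(\alpha\geq2),\label{eX}\\
|\hat Y_t|^\alpha&\leq C\E_t\Big[\Big(L_3\sup_{s\leq T}|\hat X_s|
+\int_t^T|\hat y_s|ds+|\hat\pi|_T\Big)^\alpha\Big]&&(\alpha>1),\label{eY}
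\end{align}
for solutions with moments of order $\alpha<\beta$, where $C$ does not depend on
$L_2$ or $L_3$. Put $\|y\|_\alpha^\alpha=\int_0^Te^{ct}\E[|y_t|^\alpha]dt$. For
$\alpha\in\{2,\alpha_0\}$ we obtain
\begin{equation}
\|\hat Y\|_\alpha^\alpha\leq
C\big(c^{-1}+e^{cT}(L_2L_3)^\alpha\big)\|\hat y\|_\alpha^\alpha
+C'\E[|\hat\pi|_T^\alpha].\label{contr}
\end{equation}
Choose $c$ and then $\delta$ so that the coefficient of
$\|\hat y\|_\alpha^\alpha$ is at most $1/2$.

The iterates starting from $0$ lie in $S_G^\alpha$ for every $\alpha<\beta$. By
(\ref{contr}) they converge in $M_G^{\alpha_0}$. By (\ref{eX}) and (\ref{eY})
with $\alpha=2$, the limit is a fixed point, and so it gives a solution. For two
solutions, (\ref{contr}) gives $\|\hat Y\|_2\leq C\|\hat\pi\|$. Hence
\[
|\hat Y_0|^2+\E\Big[\sup_{t\leq T}|\hat X_t|^2\Big]\leq C\|\hat\pi\|^2,\qquad
\E\Big[\sup_{t\leq T}|\hat Y_t|^{3/2}\Big]\leq C\|\hat\pi\|^{3/2}.
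\]
The last bound uses (\ref{eY}) with $\alpha=3/2$ and Doob's inequality
$\E[\sup_t\E_t[|\xi|]]\leq4(\E[|\xi|^{4/3}])^{3/4}$. For $\pi,\pi'$ in a bounded
set, \cite[Proposition 3.8]{HJPS1} now gives
$\E[(\int_0^T|\hat Z_t|^2dt)^{3/4}]\leq C\|\hat\pi\|^{3/4}$. Finally, $\hat K$
is estimated from the backward equation. This proves uniqueness and the
remaining parts of (H3).
\end{proof}

\section{Necessary conditions for optimality}

Assume (H1)--(H3). Fix $u^*\in\cU$, not necessarily optimal, with solution
$(\Theta^*,K^*)$. From now on $(\Theta^\pi,K^\pi)$ refers to the control $u^*$.
Define
\[
H(t,\theta,v,l,p,q)=p^{\top}b(t,\theta,v)a_t+\gamma_tq^{\top}\sigma(t,\theta,v)
-l^{\top}f(t,\theta,v)a_t.
\]
We write $b_\theta(t)$, $H_y(t)$, and so on, for derivatives evaluated at
$(t,\Theta_t^*,u_t^*,l_t,p_t,q_t)$, and $\phi_x$ for $\phi_x(X_T^*)$.

\begin{definition}\label{adj}
An adjoint process at $u^*$ with initial value $\lambda\in\R^k$ consists of a
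measure $P\in\cP$ and processes $(l,M,p,q,N)$ with the following properties
under $P$.
\begin{description}
\item[(i)] $l$ and $p$ are c\`adl\`ag and adapted, $q$ is progressive, and
$E_P[\sup_t(|l_t|^2+|p_t|^2)+\int_0^T|q_t|^2dt]<\infty$.
\item[(ii)] $M$ and $N$ are square integrable martingales orthogonal to $B$,
$E_P[M_0]=0$, and
\begin{equation}
\left\{
\begin{array}{l}
l_t=\lambda+\int_0^tH_y(s)ds+\int_0^t\gamma_s^{-1}H_z(s)dB_s+M_t,\\[3pt]
p_t=\phi_x^{\top}l_T+\int_t^TH_x(s)ds-\int_t^Tq_sdB_s-(N_T-N_t).
\end{array}
\right.\label{eadj}
\end{equation}
\item[(iii)] $\int_0^T|l_t^i|\,dK_t^{*,i}=0$ for $i=1,\ldots,k$.
\end{description}
The multiplier of the adjoint process is the bounded linear functional
\begin{equation}
\Lambda(\pi)=E_P\Big[\int_0^T\big(p_t^{\top}\pi_t^1a_t+\gamma_tq_t^{\top}\pi_t^2
+l_t^{\top}\pi_t^3a_t\big)dt+l_T^{\top}\pi^4\Big],\qquad\pi\in\Pi.\label{mult}
\end{equation}
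\end{definition}

We construct the multiplier first. Put $F(\pi)=\Gamma(Y_0^\pi)$ and
\[
F^\circ(\eta)=\limsup_{\|\pi\|\to0,\ \varepsilon\downarrow0}
\frac{F(\pi+\varepsilon\eta)-F(\pi)}{\varepsilon},\qquad\eta\in\Pi.
\]
Since $F$ is Lipschitz near $0$, $F^\circ$ is sublinear and
$|F^\circ(\eta)|\leq C\|\eta\|$ (see \cite[Proposition 2.1.1]{Cl}). Define
$\Gamma^\circ$ in the same way at the point $Y_0^*$. Clarke's gradient is
$\partial\Gamma(Y_0^*)=\{\lambda:\lambda\cdot y\leq\Gamma^\circ(y)\text{ for all
}y\}$. It reduces to the gradient if $\Gamma$ is $C^1$, and to the
subdifferential if $\Gamma$ is convex.

We shall use two facts, both obtained by truncation.
\begin{description}
\item[(a)] A process in $M_G^1$ which is dominated by an element of
$M_G^{2,\beta}$ belongs to $M_G^{2,\beta}$.
\item[(b)] If the processes $\chi^j$ are uniformly bounded,
$\E[\int_0^T|\chi^j_t|dt]\to0$ and $\eta\in M_G^2$, then
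$\E[\int_0^T|\chi_t^j\eta_t|^2dt]\to0$.
\end{description}
The same facts hold for random variables. By (H2), derivatives such as
$b_\theta(\cdot)$ are uniform limits of difference quotients, so they are
bounded elements of $M_G^1$. Together with (a), this shows that all the
perturbations defined below belong to $\Pi$.

For $u\in\cU$ and $w=u-u^*$, put
$\eta^u=(b_v(\cdot)w,\ \sigma_v(\cdot)w,\ -f_v(\cdot)w,\ 0)$.

\begin{lemma}\label{lcontrol}
We have $J(u^*+\varepsilon w)=F(\varepsilon\eta^u)+o(\varepsilon)$ as
$\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Let $\Theta^\varepsilon$ be the state for the control $u^*+\varepsilon w$. Put
$\Delta b_t=b(t,\Theta_t^\varepsilon,u_t^*+\varepsilon w_t)
-b(t,\Theta_t^\varepsilon,u_t^*)$, and define $\Delta\sigma$ and $\Delta f$
likewise. By uniqueness, $\Theta^\varepsilon=\Theta^{\pi^\varepsilon}$ with
$\pi^\varepsilon=(\Delta b,\Delta\sigma,-\Delta f,0)$. Since
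$\|\pi^\varepsilon\|\leq C\varepsilon$, (H3) gives
$\Theta^\varepsilon\to\Theta^*$ in $M_G^1$. Then (H2) and (b) give
$\|\pi^\varepsilon-\varepsilon\eta^u\|=o(\varepsilon)$. The claim follows
because $J(u^*+\varepsilon w)=F(\pi^\varepsilon)$ and $F$ is Lipschitz near $0$.
\end{proof}

The map $\pi\mapsto Y_0^\pi$ need not be differentiable. We now identify
directions in which it is strictly differentiable. A \emph{test process} is a
process $\theta=(x,y,z)$ of the form
\begin{equation}
\begin{array}{c}
x_t=\int_0^t\zeta_r^1dA_r+\int_0^t\zeta_r^2dB_r,\qquad
y_t=y_0+\int_0^t\zeta_r^3dA_r+\int_0^tz_rdB_r+\kappa_t(K^*),\\[6pt]
\kappa_t(K)=\xi\max\{K^i_{t\vee s}-K^i_s,-R\}\,e_i.
\end{array}\label{test}
\end{equation}
Here $\zeta^1,\zeta^2,\zeta^3,z\in M_G^0$, $y_0\in\R^k$, $s\leq T$,
$\xi\in Lip(\Omega_s)$, $R>0$, and $e_i$ is a coordinate vector of $\R^k$. To
these data we associate the perturbation
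\[
\eta^\theta=\big(\zeta^1-b_\theta(\cdot)\theta,\ \
\zeta^2-\sigma_\theta(\cdot)\theta,\ \ f_\theta(\cdot)\theta-\zeta^3,\ \
y_T-\phi_xx_T\big).
\]

\begin{lemma}\label{ltest}
For every test process,
$\varepsilon^{-1}(Y_0^{\pi+\varepsilon\eta^\theta}-Y_0^\pi)\to y_0$ as
$\|\pi\|\to0$ and $\varepsilon\downarrow0$. Consequently, for every linear
functional $\Lambda\leq F^\circ$ on $\Pi$ there is
$\lambda\in\partial\Gamma(Y_0^*)$ such that
\begin{equation}
\Lambda(\eta^\theta)=\lambda\cdot y_0\quad\text{for all test processes.}
\label{inv}
\end{equation}
\end{lemma}

\begin{proof}
Define $\theta^\pi=(x,y^\pi,z)$ by (\ref{test}) with $K^\pi$ in place of $K^*$.
The difference $y^\pi-y$ is uniformly bounded, and
$\E[\sup_t|y^\pi_t-y_t|^2]\to0$ by (H3). Put
\[
\tilde\Theta=\Theta^\pi+\varepsilon\theta^\pi,\qquad
\tilde K=K^\pi+\varepsilon\kappa(K^\pi).
\]
If $\varepsilon\|\xi\|_\infty\leq1$, then
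\[
2(K_{t'}^{\pi,i}-K_t^{\pi,i})\leq\tilde K^i_{t'}-\tilde K^i_t\leq0
\qquad\text{for }t\leq t'.
\]
Taking $t'=T$ and applying $\E_t$, we see that $\tilde K^i$ is again a
non-increasing $G$-martingale. The other components of $K^\pi$ are unchanged.
Put $\Delta b_t=b(t,\tilde\Theta_t,u_t^*)-b(t,\Theta_t^\pi,u_t^*)$, and define
$\Delta\sigma$, $\Delta f$ and $\Delta\phi$ likewise. Then
$(\tilde\Theta,\tilde K)$ solves (\ref{sys}) with the perturbation
\[
\tilde\pi=\pi+\big(\varepsilon\zeta^1-\Delta b,\ \varepsilon\zeta^2-\Delta\sigma,\
\Delta f-\varepsilon\zeta^3,\ \varepsilon y_T^\pi-\Delta\phi\big).
\]
By uniqueness, $Y_0^{\tilde\pi}=Y_0^\pi+\varepsilon y_0$. If $\varpi$ is a
bounded modulus of continuity for the derivatives, then
\[
|\varepsilon^{-1}\Delta b_t-b_\theta(t)\theta_t|\leq C|y_t^\pi-y_t|
+\varpi\big(|\Theta_t^\pi-\Theta_t^*|+\varepsilon|\theta_t^\pi|\big)|\theta_t|,
\]
and similarly for $\sigma$, $f$ and $\phi$. By (H3) and (b),
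$\varepsilon^{-1}\|\tilde\pi-\pi-\varepsilon\eta^\theta\|\to0$ as $\|\pi\|\to0$
and $\varepsilon\downarrow0$. The Lipschitz property in (H3) gives the first
assertion.

It follows that
$\Lambda(\eta^\theta)\leq F^\circ(\eta^\theta)\leq\Gamma^\circ(y_0)$. If
$y_0=0$, we apply this to $\theta$ and $-\theta$ and get
$\Lambda(\eta^\theta)=0$. On the constant test processes $(0,y_0,0)$, the value
$\Lambda(\eta^\theta)$ is a linear function
$\lambda\cdot y_0\leq\Gamma^\circ(y_0)$. Every test process is a sum of one of
each kind, which proves (\ref{inv}).
\end{proof}

\begin{lemma}\label{ldom}
Let $\Lambda$ be a linear functional on $\Pi$ with $|\Lambda(\pi)|\leq c\|\pi\|$.
Then there is $P\in\cP$ such that
\begin{equation}
|\Lambda(\pi)|^2\leq c^2E_P[|\pi|_T^2]\quad\text{for all }\pi\in\Pi.\label{dom}
\end{equation}
\end{lemma}

\begin{proof}
The function $E_P[|\pi|_T^2]-2\Lambda(\pi)$ is convex and continuous in $\pi$,
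and affine and continuous in $P$. Its maximum over $\cP$ is at least
$\|\pi\|^2-2c\|\pi\|\geq-c^2$. By Sion's minimax theorem and the compactness of
$\cP$, there is one $P$ with $E_P[|\pi|_T^2]-2\Lambda(\pi)+c^2\geq0$ for all
$\pi$. Replace $\pi$ by $t\pi$, $t\in\R$, and take the discriminant.
\end{proof}

\begin{lemma}\label{lrep}
Let $\Lambda$ be a linear functional satisfying (\ref{inv}), and let $P\in\cP$
satisfy (\ref{dom}) for some $c$. Then $\Lambda$ is the multiplier of an adjoint
process under $P$ with initial value $\lambda$. Conversely, the multiplier of
every adjoint process with initial value $\lambda$ satisfies (\ref{inv}).
\end{lemma}

\begin{proof}
By the Riesz theorem there are progressive
$\mu^1,\mu^2,\mu^3\in L^2(dt\otimes P)$ and $\mu^4\in L^2(P)$ with
\[
\Lambda(\pi)=E_P\Big[\sum_{j=1}^3\int_0^T\mu_t^j\cdot\pi_t^jdt+\mu^4\cdot\pi^4\Big],
\]
where the dot is the Euclidean product of vectors or matrices. Let
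$(h^x_t,h^y_t,h^z_t)$ be the gradient of
$\mu_t^1\cdot b+\mu_t^2\cdot\sigma-\mu_t^3\cdot f$ with respect to $\theta$ at
$(t,\Theta_t^*,u_t^*)$. Take c\`adl\`ag versions of
\[
l_t=E_P\Big[\mu^4-\int_t^Th^y_sds\,\Big|\,\cF_t^P\Big],\qquad
p_t=E_P\Big[\phi_x^{\top}\mu^4+\int_t^Th^x_sds\,\Big|\,\cF_t^P\Big].
\]
The Kunita--Watanabe decomposition gives
\[
dl_t=h_t^ydt+r_tdB_t+dM_t,\qquad dp_t=-h_t^xdt+q_tdB_t+dN_t,
\]
with $M$ and $N$ orthogonal to $B$. We normalize $M_0=l_0-E_P[l_0]$. For a test
process, integration by parts yields
\begin{align*}
E_P\Big[\mu^4\cdot y_T-\int_0^Th_t^y\cdot y_tdt\Big]
&=E_P\Big[l_0\cdot y_0+\int_0^T(l_t^{\top}\zeta_t^3a_t+\gamma_tr_t\cdot z_t)dt
+\int_0^Tl_t\cdot d\kappa_t(K^*)\Big],\\
E_P\Big[\mu^4\cdot\phi_xx_T+\int_0^Th_t^x\cdot x_tdt\Big]
&=E_P\Big[\int_0^T(p_t^{\top}\zeta_t^1a_t+\gamma_tq_t\cdot\zeta_t^2)dt\Big].
\end{align*}
Therefore (\ref{inv}) is equivalent to
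\begin{equation}
\begin{split}
&E_P\Big[\int_0^T\big\{(\mu^1-pa^{\top})\cdot\zeta^1+(\mu^2-\gamma q)\cdot\zeta^2
-(\mu^3-la^{\top})\cdot\zeta^3+(\gamma r-h^z)\cdot z\big\}dt\Big]\\
&\qquad+E_P\Big[\int_0^Tl_t\cdot d\kappa_t(K^*)\Big]=(\lambda-E_P[l_0])\cdot y_0.
\end{split}\label{weak}
\end{equation}
The data $\zeta^1,\zeta^2,\zeta^3,z,y_0,\xi$ can be chosen independently. Taking
$\xi=0$ and using the density of $M_G^0$, we obtain
\[
\mu^1=pa^{\top},\quad\mu^2=\gamma q,\quad\mu^3=la^{\top},\quad
r=\gamma^{-1}h^z,\quad E_P[l_0]=\lambda.
\]
Hence $(h^x,h^y,h^z)=(H_x,H_y,H_z)$, and (\ref{eadj}) and (\ref{mult}) hold.

What remains of (\ref{weak}) is $E_P[\int_0^Tl_t\cdot d\kappa_t(K^*)]=0$. Since
$|K_T^*|\sup_t|l_t|$ is integrable, we may let $R\to\infty$ and get
\[
E_P\Big[\xi\int_s^Tl_t^idK_t^{*,i}\Big]=0\qquad
\text{for all }s\leq T,\ \xi\in Lip(\Omega_s).
\]
Thus $\int_0^\cdot l^idK^{*,i}$ is a continuous martingale of finite variation.
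It vanishes, and so does its total variation. This is Definition
\ref{adj}(iii).

Conversely, for an adjoint process every term of (\ref{weak}) is zero, so
(\ref{inv}) holds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that (H1)--(H3) hold, which is the case under (H1), (H2) and (H4). Let
$u^*$ minimize $J$ over $\cU$. Then there is an adjoint process $(P,l,M,p,q,N)$
at $u^*$, with initial value $\lambda\in\partial\Gamma(Y_0^*)$, such that
\begin{equation}
E_P\Big[\int_0^TH_v(t)\cdot(u_t-u_t^*)dt\Big]\geq0\quad\text{for all }u\in\cU.
\label{vi}
\end{equation}
Its multiplier satisfies $\Lambda\leq F^\circ$. If $\cU=\cU(U)$, then
(\ref{vi}) is equivalent to
\begin{equation}
H_v(t)\cdot(v-u_t^*)\geq0\quad\text{for all }v\in U,\qquad
dt\otimes P\text{-a.e.}\label{mp}
\end{equation}
\end{theorem}

\begin{proof}
By optimality and Lemma \ref{lcontrol}, $F^\circ\geq0$ on the convex set
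$\{\eta^u:u\in\cU\}$. The Mazur--Orlicz form of the Hahn--Banach theorem states
that a sublinear functional has a linear minorant with the same infimum on a
given nonempty convex set. So there is a linear $\Lambda\leq F^\circ$ with
$\Lambda(\eta^u)\geq0$ for all $u\in\cU$. It is bounded because
$F^\circ\leq C\|\cdot\|$. By Lemmas \ref{ltest}, \ref{ldom} and \ref{lrep}, it
is the multiplier of an adjoint process with initial value in
$\partial\Gamma(Y_0^*)$. By (\ref{mult}), $\Lambda(\eta^u)$ is the left side of
(\ref{vi}).

Let $\cU=\cU(U)$. In (\ref{vi}) take $u=u^*+\chi(v-u^*)$, where $v\in U$ and
$\chi\in M_G^0$ has values in $[0,1]$. By density,
$H_v(t)\cdot(v-u_t^*)\geq0$ a.e. Letting $v$ run through a countable dense
subset of $U$ gives (\ref{mp}). The converse is clear.
\end{proof}

Since $\Gamma$ may be nonsmooth, the theorem covers constraints. Let
$\Gamma_0,\ldots,\Gamma_d$ be $C^1$, and let $u^*$ minimize $\Gamma_0(Y_0^u)$
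subject to $\Gamma_j(Y_0^u)\leq0$ for $j\geq1$. Then $u^*$ minimizes
(\ref{cost}) for
$\Gamma=\max\{\Gamma_0-\Gamma_0(Y_0^*),\Gamma_1,\ldots,\Gamma_d\}$. In this case
$\lambda$ is a convex combination of the gradients of $\Gamma_0$ and of the
active constraints.

An optimal control need not exist in $M_G^{2,\beta}$. The following version does
not assume one.

\begin{corollary}
Suppose that (H1)--(H3) hold, $\cU$ is closed in $M_G^{2,\beta}$ and $J$ is
bounded below. For every $\epsilon>0$ there are $u^*\in\cU$ with
$J(u^*)\leq\inf J+\epsilon$ and an adjoint process at $u^*$, with initial value
in $\partial\Gamma(Y_0^*)$, for which the left side of (\ref{vi}) is at least
$-\epsilon\|u-u^*\|_{M_G^{2,\beta}}$ for all $u\in\cU$.
\end{corollary}

\begin{proof}
As in Lemma \ref{lcontrol}, a change of control is a perturbation of comparable
or smaller norm, so $J$ is continuous. Ekeland's principle gives an
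$\epsilon$-optimal $u^*$ which minimizes
$J(u)+\epsilon\|u-u^*\|_{M_G^{2,\beta}}$. Repeat the preceding proof with the
sublinear functional $F^\circ(\eta)+\epsilon\|w\|_{M_G^{2,\beta}}$ on
$\Pi\times M_G^{2,\beta}$ and the convex set $\{(\eta^u,u-u^*):u\in\cU\}$.
\end{proof}

\section{The derivative of the cost functional}

In this section we show that condition (iii) of Definition \ref{adj} determines
the multiplier when each component has a unique worst case. The worst cases of
different components may differ.

\begin{definition}
A non-increasing $G$-martingale $K$ with $K_T\in L_G^2(\Omega_T)$ has no ties
if, for every $P\in\cP$ and every $(\cF_t)$-stopping time $\tau\leq T$, at most
one $Q\in\cP(\tau,P)$ satisfies $K_T=K_\tau$ $Q$-a.s.
\end{definition}

For instance, let $dK_t=g(t,B_t)d\langle B\rangle_t-2G(g(t,B_t))dt$, where $g$
is bounded, continuous and nonzero almost everywhere. By Krylov's estimate,
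$K_T=K_\tau$ determines $\gamma_t$ as a function of $(t,B_t)$ after $\tau$. The
resulting one-dimensional martingale problem is well posed (see
\cite[Section 7.3]{SV}), so $K$ has no ties.

In the presence of ties, $M$ could create a positive and a negative weight out
of zero and send them along two different worst cases. The next lemma says that
this is impossible without ties.

\begin{lemma}\label{kato}
Let $K$ have no ties and let $P\in\cP$. Suppose that a real process $l$
satisfies, under $P$,
\[
l_t=\int_0^th_sds+\int_0^tg_sl_sdB_s+M_t,\qquad\int_0^T|l_t|dK_t=0.
\]
Here $h\in L^2(dt\otimes P)$ and $g$ are progressive, $g$ is bounded, and $M$ is
a square integrable martingale orthogonal to $B$ with $E_P[M_0]=0$. Then, for
$t\leq T$ and $0\leq\xi\in L_G^2(\Omega_t)$,
\begin{equation}
E_P[|l_t|\xi]\leq C\int_0^tE_P\big[|h_s|(\E_s[\xi^2])^{1/2}\big]ds,\label{ekato}
\end{equation}
where $C$ depends only on $T,\underline\sigma,\bar\sigma$ and the bound of $g$.
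\end{lemma}

\begin{proof}
\emph{Step 1.} For $\xi\in Lip(\Omega_T)$ and rational $\varepsilon\neq0$, put
\[
y_t^\varepsilon=\varepsilon^{-1}\big(\E_t[K_T+\varepsilon\xi]-K_t\big).
\]
This process is continuous, $|y_t^\varepsilon|\leq\E_t[|\xi|]$, and
$y^\varepsilon$ is nondecreasing in $\varepsilon$ by convexity. Let
$\overline y\geq\underline y$ be its limits as $\varepsilon\downarrow0$ and
$\varepsilon\uparrow0$. We claim that they are $P$-indistinguishable.

Let $\tau\leq T$ be an $(\cF_t)$-stopping time. The set $\cP(\tau,P)$ is weakly
closed. Indeed, along a convergent sequence in this set, take a limit point of
the laws of $(\tau,B_{\cdot\wedge\tau},B)$. The joint law of the first two
coordinates is fixed. So the limit is carried by triples $(s,\omega',\omega)$
with $s=\tau(\omega')$ and $\omega'=\omega_{\cdot\wedge s}$. Galmarino's test
gives $\tau(\omega)=s$, and hence the law of the stopped path is preserved.

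By Theorem \ref{rep}, for $\varepsilon>0$,
\[
E_P[y_\tau^\varepsilon]=\max_{Q\in\cP(\tau,P)}
\big\{E_Q[\xi]+\varepsilon^{-1}(E_Q[K_T]-E_P[K_\tau])\big\}.
\]
A maximizer $Q^\varepsilon$ satisfies
$-2\varepsilon\|\xi\|_\infty\leq E_{Q^\varepsilon}[K_T]-E_P[K_\tau]\leq0$. Any
limit point $Q$ as $\varepsilon\downarrow0$ therefore has $K_T=K_\tau$ $Q$-a.s.,
and $E_P[\overline y_\tau]\leq E_Q[\xi]$. The same argument for $-\xi$ gives
$E_P[\underline y_\tau]\geq E_Q[\xi]$, with the same $Q$ because $K$ has no
ties. Thus $\overline y_\tau=\underline y_\tau$ $P$-a.s. Both processes are
predictable, so the claim follows from the section theorem
\cite[Chapter IV]{DM}. Denote the common limit by $y$.

\emph{Step 2.} Let $\rho$ be the stochastic exponential of $\int g\,dB$, and put
$\tilde l=l/\rho$ and $\tilde h=h/\rho$. Then
$d\tilde l=\tilde hdt+\rho^{-1}dM$. Since $\sup_t\rho_t^{-1}$ has all moments,
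$\sup_t|\tilde l_t|$ and $\int_0^T|\tilde h_t|dt$ are integrable. By the
Meyer--Tanaka formula, there are adapted processes $D^\pm$ of integrable
variation such that $\tilde l^\pm-D^\pm$ are martingales orthogonal to $B$ and
$d(D^+-D^-)=\tilde hdt$.

Let $s<t$ and $\xi\in Lip(\Omega_t)$, so that $y_t^\varepsilon=\xi$. The
representation of $G$-martingales \cite{HJPS1} gives
\[
dy^\varepsilon=z^\varepsilon dB+\varepsilon^{-1}(dK^\varepsilon-dK)
\]
with $K^\varepsilon$ non-increasing. Let $\varepsilon>0$ and integrate
$\tilde l^+y^\varepsilon-\tilde l^-y^{-\varepsilon}$ by parts. The terms with
$dK$ vanish by assumption, and the terms with $dK^{\pm\varepsilon}$ are
nonpositive. As $y^{\pm\varepsilon}$ are bounded, localization gives
\[
E_P[\tilde l_t\xi]\leq E_P\Big[\tilde l_s^+y_s^\varepsilon
-\tilde l_s^-y_s^{-\varepsilon}+\int_s^ty^\varepsilon dD^+
-\int_s^ty^{-\varepsilon}dD^-\Big].
\]
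By Step 1 and dominated convergence,
\begin{equation}
E_P[\tilde l_t\xi]\leq E_P\Big[\tilde l_sy_s+\int_s^ty_r\tilde h_rdr\Big].
\label{transport}
\end{equation}
Take $\xi=\xi'\xi''$ with $0\leq\xi'\in Lip(\Omega_s)$,
$\xi''\in Lip(\Omega_t)$ and $|\xi''|\leq1$. Then $|y|\leq\xi'$ on $[s,t]$. For
all but countably many $t$ we have $\tilde l_t=\tilde l_{t-}$ a.s., and $\xi''$
can then approximate the sign of $\tilde l_t$. By right continuity, it follows
that $|\tilde l|-\int_0^\cdot|\tilde h|dr$ is a supermartingale. For $s=0$ and
$\xi'=1$, the first term on the right of (\ref{transport}) has expectation
$y_0E_P[M_0]=0$. Letting $t\downarrow0$ gives $\tilde l_0=0$.

\emph{Step 3.} By density it suffices to prove (\ref{ekato}) for
$0\leq\xi\in Lip(\Omega_t)$. Solve on $[0,t]$ the $G$-BSDE
\[
dY'_s=-\bar\sigma^2\|g\|_\infty|Z'_s|ds+Z'_sdB_s+dK'_s,\qquad Y'_t=\xi.
\]
Then $0\leq Y'_s\leq C(\E_s[\xi^2])^{1/2}$ (see \cite{HJPS1,HJPS2}). Under $P$,
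$\rho Y'$ is the sum of an integral with respect to $B$ and a non-increasing
process. Since $[|\tilde l|,B]=0$, Step 2 shows that
$|l|Y'-\int_0^\cdot|h|Y'ds$ is a local supermartingale starting from $0$. It is
dominated by an integrable random variable, and (\ref{ekato}) follows.
\end{proof}

\begin{theorem}\label{deriv}
Suppose that (H1), (H2) and (H4) hold and that $\Gamma$ is $C^1$. Let
$u^*\in\cU$ be such that none of $K^{*,1},\ldots,K^{*,k}$ has ties. Then adjoint
processes at $u^*$ with initial value $\nabla\Gamma(Y_0^*)$ exist, and they all
have the same multiplier. For each of them and each $u\in\cU$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\frac{J(u^*+\varepsilon(u-u^*))-J(u^*)}{\varepsilon}
=E_P\Big[\int_0^TH_v(t)\cdot(u_t-u_t^*)dt\Big].\label{ederiv}
\end{equation}
In particular, (\ref{vi}) holds if and only if all these directional derivatives
are nonnegative.
\end{theorem}

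\begin{proof}
The functional $F^\circ$ has a linear minorant, so existence follows from Lemmas
\ref{ltest}--\ref{lrep}. Let $\Lambda$ be the difference of two multipliers. By
Lemma \ref{lrep}, it satisfies (\ref{inv}) with $\lambda=0$. Let $\nu$ be the
norm of $\Lambda'(\pi)=\Lambda(\pi^1,\pi^2,0,0)$. Apply Lemma \ref{ldom} to
$\Lambda$, and to $\Lambda'$ with $c=\nu$, and let $P$ be the average of the two
measures. By Lemma \ref{lrep}, $\Lambda$ is the multiplier of an adjoint process
under $P$ with initial value $0$. Since
$|\Lambda'(\pi)|^2\leq2\nu^2E_P[|\pi|_T^2]$, this process satisfies
\[
E_P\Big[\int_0^T(|p_t|^2+|q_t|^2)dt\Big]\leq C\nu^2.
\]
In this proof $C$ does not depend on $L_2$ or $L_3$. Put
\[
\varphi(t)=\sup\big\{E_P[|l_s|\xi]:\ s\leq t,\ 0\leq\xi\in L_G^2(\Omega_s),\
\E[\xi^2]\leq1\big\}<\infty.
\]
By (H4), $H_{z^i}=-l^if^i_{z^i}a$. So Lemma \ref{kato} applies to each $l^i$,
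with $|h|=|H_{y^i}|\leq C|l|+CL_2(|p|+|q|)$. The variable $(\E_s[\xi^2])^{1/2}$
has the same norm in $L_G^2$ as $\xi$. Hence
$\varphi(t)\leq C\int_0^t\varphi(s)ds+CL_2\nu$, and Gronwall's inequality gives
$\varphi(T)\leq CL_2\nu$.

For $\pi\in\Pi$, let $x$ solve
$dx=(b_x(t)x+\pi^1)dA+(\sigma_x(t)x+\pi^2)dB$ with $x_0=0$. Then
$\E[|x_t|^2]\leq C\|\pi\|^2$, and It\^o's formula for $p\cdot x$ gives
\[
\Lambda'(\pi)=E_P\Big[l_T\cdot\phi_xx_T-\int_0^Tl_t^{\top}(f_x(t)x_t)a_tdt\Big]
\leq CL_3\varphi(T)\|\pi\|.
\]
Thus $\nu\leq CL_2L_3\nu$. For small $\delta$ this forces $\nu=0$, then
$\varphi(T)=0$, and finally $\Lambda=0$.

It follows that $F^\circ$ has exactly one linear minorant. A sublinear
functional is the maximum of its linear minorants, so $F^\circ$ is linear and
equals the common multiplier. All limit points of
$\varepsilon^{-1}(F(\varepsilon\eta)-F(0))$ lie between $-F^\circ(-\eta)$ and
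$F^\circ(\eta)$, and these two numbers coincide. Lemma \ref{lcontrol} now gives
(\ref{ederiv}).
\end{proof}

\section{Sufficient conditions for optimality}

Ties are allowed in this section. Inequalities between vectors are understood
componentwise.

\begin{theorem}\label{suff}
Suppose that (H1)--(H3) hold and that $\Gamma$ is convex. Let $u^*\in\cU$ have
an adjoint process with initial value $\lambda\in\partial\Gamma(Y_0^*)$ which
satisfies (\ref{vi}) and $l\geq0$. Suppose that $x\mapsto l_T\cdot\phi(x)$ is
convex $P$-a.s.\ and that $(\theta,v)\mapsto H(t,\theta,v,l_t,p_t,q_t)$ is
convex $dt\otimes P$-a.e. Then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Let $u\in\cU$ and $\hat\Theta=\Theta^u-\Theta^*$. Let $\hat H_t$ be the
difference of the values of $H(t,\cdot,\cdot,l_t,p_t,q_t)$ at $(\Theta_t^u,u_t)$
and at $(\Theta_t^*,u_t^*)$. It\^o's formula for $l\cdot\hat Y-p\cdot\hat X$
under $P$ gives
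\begin{equation}
\begin{split}
\lambda\cdot\hat Y_0=E_P\Big[&l_T\cdot\big(\phi(X_T^u)-\phi(X_T^*)-\phi_x\hat X_T\big)
+\int_0^T\big(\hat H_t-H_\theta(t)\cdot\hat\Theta_t\big)dt\\
&-\int_0^Tl_t\cdot dK_t^u+\int_0^Tl_t\cdot dK_t^*\Big].
\end{split}\label{ito}
\end{equation}
The last integral is zero by Definition \ref{adj}(iii), and
$-\int_0^Tl\cdot dK^u\geq0$. By convexity, $\lambda\cdot\hat Y_0$ is therefore
at least the left side of (\ref{vi}). Hence
$J(u)-J(u^*)\geq\lambda\cdot\hat Y_0\geq0$.
\end{proof}

The bound $\Lambda\leq F^\circ$ in Theorem \ref{main} turns a comparison theorem
into information on the sign of $l$.

\begin{proposition}\label{sign}
Suppose that (H1), (H2) and (H4) hold and that $\Gamma$ is nondecreasing in each
variable. Suppose also that one of the following holds:
\begin{description}
\item[(i)] $b$ and $\sigma$ do not contain $y$, and the entries of $f^i$ are
non-increasing in $y^j$ for $j\neq i$;
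\item[(ii)] $k=1$.
\end{description}
Then the adjoint process in Theorem \ref{main} satisfies $l\geq0$. Suppose in
addition that $\Gamma$ and all $\phi^i$ are convex, and that $H$ is convex in
$(\theta,v)$ whenever $l\geq0$. Then $u^*$ is optimal if and only if it has an
adjoint process with initial value in $\partial\Gamma(Y_0^*)$ which satisfies
$l\geq0$ and (\ref{vi}).
\end{proposition}

\begin{proof}
Let $\eta=(0,0,(\chi,0),0)$ with $0\leq\chi\in M_G^0$. We claim that
$Y_0^{\pi+\eta}\geq Y_0^\pi$ for all $\pi\in\Pi$.

In case (i), the forward state is the same for both perturbations. Solve the
backward system by the Picard iteration which freezes $y^j$, $j\neq i$, in the
$i$th equation. Each step preserves the order, by the scalar comparison theorem
of \cite{HJPS2}.

In case (ii), we use the duality argument of \cite[Section 4]{Li}. Choose
$P\in\cP$ with $K_T^\pi=0$ $P$-a.s. The difference of the two solutions solves a
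linear system whose coefficients are averages of the derivatives. With these
coefficients, $\lambda=1$ and $M=0$, the system (\ref{eadj}) has a unique square
integrable solution under $P$, by contraction for small $\delta$. Call its first
component $l'$. Uniqueness also holds from any stopping time on, so the
continuous process $l'$ stays at $0$ once it reaches $0$. Thus $l'\geq0$, and
the computation in (\ref{ito}) gives
\[
Y_0^{\pi+\eta}-Y_0^\pi=E_P\Big[\int_0^Tl'_t\chi_tdt-\int_0^Tl'_tdK_t^{\pi+\eta}\Big]\geq0.
\]

The claim implies $F^\circ(-\eta)\leq0$. For the adjoint process of Theorem
\ref{main} we get $E_P[\int_0^Tl_t\cdot\chi_tdt]=\Lambda(\eta)\geq0$, so
$l_t\geq0$ for $t<T$. The same argument with $\eta=(0,0,0,\xi)$,
$0\leq\xi\in Lip(\Omega_T)$, gives $l_T\geq0$. The last assertion follows from
Theorems \ref{main} and \ref{suff}.
\end{proof}

We end with two examples, in which
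\[
V_t=\frac{\langle B\rangle_t-\underline\sigma^2t}{\bar\sigma^2-\underline\sigma^2},
\qquad0\leq\dot V_t\leq1,
\]
and superscripts on $y,z,Y,Z,K,l,M$ denote components. The first example solves
a problem by Theorem \ref{suff}, and shows that $M$ cannot be removed.

\begin{example}\label{ex1}\upshape
Let $T=2$, $\cU=\cU([-1,1])$ and $W=V_2-V_1$. Consider
\[
X_t=1+\int_0^{t\wedge1}u_sds,\qquad Y_t^1=\E_t[X_2W],\qquad
J(u)=\E\Big[\frac12\int_0^2|u_t|^2dt+\int_1^2(Y_t^1-Y_2^1)dt\Big].
\]
Here $Y^1$ is a robust reserve for the liability $X_2W$, and the last term is
the cost of holding it in excess of the final payment. In the notation of
Section 2 we have $k=2$, $\Gamma(y)=y^2$, $\phi(x)=(xW,-xW)$ and
\[
H=pvI_{[0,1]}(t)+l^2\big(\tfrac12|v|^2+y^1I_{[1,2]}(t)\big).
\]
We extend $\frac12|v|^2$ by $|v|-\frac12$ outside $[-1,1]$. Then (H1), (H2) and
(H4) hold with $L_2=0$.

Take $u^*=-\frac12I_{[0,1]}$. On $[0,1]$ we have $K^*=0$. On $[1,2]$, direct
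computation gives $Y_t^{*,1}=\frac12(V_t-V_1+2-t)$ and
\[
dK_t^{*,1}=-\tfrac12(1-\dot V_t)dt,\qquad dK_t^{*,2}=-\tfrac12(t-1)\dot V_tdt.
\]
So on $[1,2]$ the worst case is $\bar\sigma$ for the reserve and
$\underline\sigma$ for the cost. The equations (\ref{eadj}) read
\[
l_t^1=\int_1^{t\vee1}l_s^2ds+M_t^1,\qquad l_t^2=1+M_t^2,\qquad
p_t=E_P[(l_2^1-l_2^2)W\mid\cF_t^P].
\]
Let $\tau$ equal $\infty$ with probability $\frac12$ and be uniform on $[1,2]$
otherwise. Let $P$ be the law of the integral, with respect to an independent
Brownian motion, of the volatility which is $\underline\sigma$ before $\tau$ and
$\bar\sigma$ afterwards. The hazard rate of $\tau$ on $[1,2]$ is $1/(3-t)$.
Hence
\[
l_t^1=2I_{\{\tau\leq t\}},\qquad l_t^2=\frac{2}{3-(t\vee1)}I_{\{t<\tau\}}
\]
solve the first two equations, with martingales of finite variation, and they
satisfy Definition \ref{adj}(iii). For $t\leq1$ we get
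$p_t=E_P[2(2-\tau)^+]=\frac12$. Thus $H_v(t)=0$ for all $t$, and $u^*$ is
optimal by Theorem \ref{suff}.

Now take any $P\in\cP$ and set $M=0$, as in the adjoint equations of
\cite{HJ,LH}. Then $l_t^2=1$ and $l_t^1=(t-1)^+$, so $p=0$. For $u=0$,
\[
E_P\Big[\int_0^2H_v(t)(u_t-u_t^*)dt\Big]=-\frac14.
\]
The variational inequality with $M=0$ therefore fails even after taking the
supremum over all of $\cP$.

Moreover, the measure of an adjoint process at $u^*$ with $\lambda=(0,1)$ is
never a worst case for either component. If $K^{*,1}=0$ $P$-a.s., then (iii)
gives $l^2=0$ on $(1,2)$, whereas $E_P[l_t^2]=1$. If $K^{*,2}=0$ $P$-a.s., then
(iii) gives $l^1=0$ on $(1,2)$, whereas $E_P[l_t^1]=t-1$.
\end{example}

The second example shows that (H3) cannot be weakened to unique solvability, and
that Theorem \ref{main} does not extend to all running costs containing $Z$.

\begin{example}\label{ex2}\upshape
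Let $T=1$, $b=0$, $\sigma=0$, $\Gamma(y)=y^2$ and
\[
dY_t^1=Z_t^1dB_t+dK_t^1,\quad Y_1^1=V_1,\qquad
dY_t^2=-Z_t^1dt+Z_t^2dB_t+dK_t^2,\quad Y_1^2=-V_1.
\]
The cost is $\E[\int_0^1Z_t^1dt-V_1]$, and every control is optimal. Assumptions
(H1) and (H2) hold. The system is triangular, so it has a unique solution for
every $\pi\in\Pi$. For $\pi=0$ we have $Z=0$, $K_t^1=V_t-t$ and $K_t^2=-V_t$. An
adjoint process with $\lambda=(0,1)$ would satisfy
\[
dl_t^1=\gamma_t^{-1}l_t^2dB_t+dM_t^1,\qquad E_P[l_t^2]=1,\qquad
l_t^1(1-\dot V_t)=l_t^2\dot V_t=0\quad dt\otimes P\text{-a.e.}
\]
By the last condition, $l^1=0$ a.e.\ on $\{l^2\neq0\}$. By the occupation times
formula, the quadratic variation of the continuous martingale part of $l^1$ does
not charge $\{l^1=0\}$. This quadratic variation dominates
$\gamma^{-1}|l^2|^2dt$, so $l^2=0$ a.e.\ on $\{l^1=0\}$. Hence $l^2=0$ a.e.,
which contradicts $E_P[l_t^2]=1$. No such adjoint process exists.
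\end{example}

\end{document}
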